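# Zeroth-Order Cutting Planes: Black-Box Sparse AUC Maximization from One Decision per Example

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box methods for sparse AUC maximization minimize a squared surrogate, and they need many real-valued scores of each example. We ask whether the AUC itself can be maximized when the features are hidden and only the approximate true and false positive rates of chosen linear classifiers are visible. We prove that it can. For every bounded feature distribution whose optimal ranking is linear, our algorithm ZO-CUT finds a linear scorer within $\varepsilon$ of the Bayes AUC. Its cost is polynomial in the dimension, in $1/\varepsilon$, and in the *logarithm* of the Lipschitz constant of the unknown link. One binary decision per example therefore suffices, even with an exponentially small margin. If each relevant feature is indispensable, the output has exactly the true support. We also prove that feedback on the AUC itself is exponentially weaker than feedback on the two rates. The main tool is an estimator that turns halfspace probabilities into Gaussian-weighted moments, at a cost independent of the shape and scale of the Gaussian.

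## 1 INTRODUCTION

The area under the ROC curve (AUC) is the probability that a scorer ranks a random positive example above a random negative one. It does not depend on the class proportions, which makes it a standard target for imbalanced data. Because it is discontinuous and pairwise, algorithms usually replace it by a squared surrogate, which can be rewritten in pointwise form (Ying et al., 2016) and combined with hard thresholding (Yang et al., 2020).

Wang, Liu and Gu (2026) brought this approach to the black-box setting. In their AUC experiments the scorer is linear in proprietary features that the learner cannot see. Their algorithm, ZO-SCHT, is analyzed under restricted strong convexity, with the aim of approaching the sparse minimizer of the surrogate up to a tolerance.

Two gaps separate this from the underlying goal. First, the surrogate is not the AUC. Its exact minimizer can have AUC close to zero when a single feature ranks perfectly (Proposition 5). Second, the box is not very black. An interface that returns $d$ linear scores of one example reveals that example's features. A system that protects its features might return only one decision per example, or a rounded confusion matrix.

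This raises a basic question: *can the true AUC be maximized in polynomial time from such feedback, without regularity conditions on the features?* To our knowledge the answer was unknown even for separable data. There the task is to solve a hidden system of linear inequalities from approximate counts of the data points on each side of a chosen hyperplane. Known polynomial-time methods for halfspaces rescale or filter individual feature vectors, which the interface does not allow. Feedback on accuracy is known to be insufficient (Feldman, 2008).

We answer the question affirmatively. Our contributions are as follows.

- We give ZO-CUT, which reaches the Bayes AUC up to $\varepsilon$ in polynomial time from approximate true and false positive rates, whenever the optimal ranking is linear (Theorem 1). It needs no eigenvalue or anti-concentration condition and no knowledge of the link. Under an identifiability condition it returns an exactly sparse scorer.
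- We show that halfspace probabilities determine the expectation of every Gaussian weight with polynomial accuracy, uniformly over its covariance and the dimension (Proposition 2). This lets us remove outliers from features, and whiten them, without observing them.
- We prove that exponentially many queries are needed if the feedback is the AUC, even for arbitrary nonlinear scorers (Theorem 2).

These are results about tractability. The polynomial has a large degree, and we do not propose ZO-CUT as a practical replacement for surrogate methods.

## 2 RELATED WORK

**AUC Maximization.** The Bayes ranking and the formula for the excess ranking risk are classical (Clémençon et al., 2008). Consistency results for pairwise surrogates concern minimization over all measurable scorers (Gao and Zhou, 2015). Maximizing the AUC over linear scorers on arbitrary data is NP-hard (Zhou and Skiena, 2023), so some assumption on the labels is needed. Ours is the monotone single-index model. The Isotron and its successors learn this model from fully observed features (Kalai and Sastry, 2009; Kakade et al., 2011; Hu et al., 2024), with bounds polynomial in the Lipschitz constant of the link. Our slabs are the level sets of the isotonic fit used in that work. The use of covariance between a monotone link and its argument goes back to Kalai (2004).

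**Halfspaces without a Margin.** Blum et al. (1998), Cohen (1997), Diakonikolas et al. (2019) and Chen et al. (2020) learn noisy halfspaces in time polynomial in the bit length. We follow Cohen and Chen et al. in combining cutting planes with outlier removal. Our whitening routine is a soft version of the outlier removal of Blum et al. and of Dunagan and Vempala (2004), with a similar volume argument. All of these methods compute on feature vectors.

**Restricted Feedback.** Any statistical query algorithm (Kearns, 1998) can be run with one bit per example (Ben-David and Dichterman, 1998), but that bit is an arbitrary function of the features. Here it must be the output of a linear classifier. Zeroth-order convex optimization (Nesterov and Spokoiny, 2017) and zeroth-order hard thresholding (de Vazelhes et al., 2022) can minimize a surrogate. However, an additive error in the surrogate is useful only when it is small relative to the margin. Feldman (2008, 2011) proved that accuracy feedback cannot learn halfspaces under arbitrary distributions, and gave a positive result for large margins with nonlinear losses. Our lower bound adapts the discrepancy construction of Goldmann et al. (1992) to the AUC.

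## 3 METHOD

### 3.1 Preliminaries and Notations

Let $P$ and $Q$ be the laws of the hidden feature vector $x$ in the positive and negative classes. Both are supported in the unit ball of $\mathbb R^d$. For a scorer $h$ and independent $x^+\sim P$, $x^-\sim Q$, let
$$\mathrm{AUC}(h)=\Pr[h(x^+)>h(x^-)]+\tfrac12\Pr[h(x^+)=h(x^-)].$$
We write $\mathrm{AUC}(w)$ when $h=\langle w,\cdot\rangle$, and $\mathrm{AUC}^*$ for the supremum over all measurable scorers.

Since class proportions play no role, we use the balanced mixture. The label $y\in\{0,1\}$ is a fair coin, $x\sim P$ if $y=1$, and $x\sim Q$ if $y=0$. Put $\eta=\eta(x)=\mathbb E[y\mid x]$.

**Definition 1 (ROC Oracle).** *Given $a\in\mathbb R^d$ and $b\in\mathbb R$, an ROC oracle of tolerance $\xi$ returns $P(\langle a,x\rangle>b)$ and $Q(\langle a,x\rangle>b)$, each with an arbitrary additive error of at most $\xi$.*

**Definition 2 (Gaussian Weight).** *A Gaussian weight is a function $\psi(x)=\exp(-\frac12\|L(x)\|^2)$, where $L$ is an affine map from $\mathbb R^d$ to a Euclidean space.*

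Products of Gaussian weights are Gaussian weights. By completing the square, we can always take $L$ to have at most $d+1$ coordinates.

For a law $\nu$ and a weight $f$ with values in $[0,1]$, let $\nu^f$ be the law with density $f/\mathbb E_\nu f$ relative to $\nu$. The *spread* of a random variable $X$ is
$$D_\nu(X)=\min_c\mathbb E_\nu|X-c|.$$
The algorithm has one integer parameter $N\ge d$, from which we set
$$\kappa=4^{-N},\quad \lambda=N^{-12},\quad \rho=N^{-13},\quad K=N^{26},\quad \Delta=N^{-27}.$$

### 3.2 Pointwise Reformulation

For $\|w\|\le1$, define the dithered score
$$s=\langle w,x\rangle+U,$$
where $U$ is uniform on $[0,\kappa]$ and independent of $(x,y)$. Then $s\in(-2,2)$, and its density given $(x,y)$ is at most $1/\kappa$. The next proposition reduces the pairwise objective to a pointwise condition. Primes denote independent copies.

**Proposition 1.** *(Proof in Appendix B) Every scorer satisfies*
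$$\mathrm{AUC}(h)=\tfrac12+\mathbb E\big[(\eta-\eta')\,\mathrm{sgn}(h(x)-h(x'))\big].\tag{1}$$
*For every bounded nondecreasing function $m$,*
$$\mathrm{AUC}^*-\mathrm{AUC}(w)\le4\,\mathbb E|\eta-m(s)|.\tag{2}$$

### 3.3 Zeroth-Order Moment Estimator

A Gaussian is an average of cosines (Rahimi and Recht, 2007), and a cosine on a bounded interval is a mixture of step functions (Barron, 1993). The weight of that mixture grows with the frequency, and our frequencies are exponentially large. We therefore damp the cosine. For $R\ge1$, let
$$\sigma(t)=e^{-t^2/(2R^2)}\cos t,$$
and let $p$ be the density of $\mathcal N(0,2R^2)$. Draw standard Gaussian vectors $g_i$ and numbers $b_i\sim p$, all independent. Our estimator of $\mathbb E_P\psi$ is
$$\widehat\psi=\frac1q\sum_{i=1}^q\frac{\sigma'(b_i)}{p(b_i)}\,\widehat P\big(\langle g_i,L(x)\rangle>b_i\big),\tag{3}$$
where $\widehat P$ is the oracle's answer. Each event in (3) is a halfspace in $x$.

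**Proposition 2.** *(Proof in Appendix C.1) For every Gaussian weight $\psi$, with probability at least $1-\delta$,*
$$|\widehat\psi-\mathbb E_P\psi|\le\frac6{R^2}+7R\xi+7R\sqrt{\frac{2\log(2/\delta)}q}.$$
*The same holds for $Q$.*

The bound involves neither $L$ nor $d$. Moreover, Gaussian weights can be multiplied, while halfspaces cannot be intersected in a single query. This closure gives us access to localized moments.

Call $\phi:\mathbb R\to[-1,1]$ *elementary* if it is explicitly given and $\mathbb R$ splits into at most ten intervals on each of which $\phi$ is monotone.

**Proposition 3.** *(Proof in Appendix C.2) Let $i\in\{0,1\}$, let $\phi$ be elementary, let $\psi=e^{-\|L\|^2/2}$, and let $M$ be a monomial of degree at most two in the coordinates of $L(x)$. Then*
$$\mathbb E[y^i\,\phi(s)\,\psi(x)\,M]$$
*can be estimated to within $\zeta$ with failure probability at most $4^{-N}$. The number of oracle calls, the inverse tolerance and the running time are $\mathrm{poly}(N,1/\zeta)$.*

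Here $y^0=1$. Running time counts real arithmetic operations, evaluations of elementary real functions, and uniform or Gaussian draws.

### 3.4 Algorithm

Every estimate below is made with Proposition 3. Errors are measured in the Euclidean norm for vectors and the operator norm for matrices.

The first routine discards a small amount of probability so that the remaining features are well conditioned in suitable coordinates.

> **Algorithm 1: WHITEN$(\nu,\delta)$**
>
> Set $\alpha=\delta/N^3$ and $\psi(x)=e^{-\delta\|x\|^2/2}$. Repeat:
> 1. Write $\psi=\psi_0\,e^{-\|z\|^2/2}$, where $z=A(x-x_0)$, the matrix $A$ is invertible, and $\psi_0\le1$ is a constant. Put $\pi=\nu^\psi$.
> 2. Estimate $\mathbb E_\pi z$ and $\mathrm{Cov}_\pi(z)$ to within $\alpha$ by $\hat z$ and a symmetric matrix $\widehat C$.
> 3. If $\widehat C+\kappa^2AA^\top\succeq2\alpha I$, return $(\psi,A,z,\pi)$.
> 4. Otherwise take a unit vector $a$ with $a^\top(\widehat C+\kappa^2AA^\top)a<2\alpha$, and multiply $\psi$ by $e^{-\langle a,z-\hat z\rangle^2/2}$.

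The second routine either accepts $w$ or separates it from the optimal scorer. It divides the score axis into slabs in which the label has almost no upward trend along $s$. If $\eta$ is nearly constant on the slabs, Proposition 1 shows that $w$ is nearly optimal. Otherwise, in some slab the label rises along the optimal score but not along $s$, and this yields a cut. The two directions must be compared at their own, possibly very different, scales.

For $\tau>0$ define the window
$$\omega_\tau(r)=\min\{1,(2\tau/|r|-1)_+\},\qquad\omega_\tau(0)=1.$$

> **Algorithm 2: SEPARATE$(w)$, for $\|w\|\le1$**
>
> 1. **Slabs.** Let $H_j(b)=\mathbb E[(y-j/K)\mathbb 1_{s>b}]$. Find $-2=b_0\le\dots\le b_K=2$ with $H_j(b_j)\ge\max_bH_j(b)-K^{-3}/2$ for all $j$ (Lemma D.2). Let $\nu_j$ be the law of $(x,y,U)$ given $b_j<s\le b_{j+1}$. Estimate the probability of each slab to within $K^{-2}$. Call a slab *heavy* if its estimate is at least $2K^{-2}$.
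> 2. **Test.** For each heavy slab, run WHITEN$(\nu_j,N^{-3})$ and estimate $\mathrm{Cov}_\pi(y,z)$ to within $N^{-11}$. *Flag* the slab if the estimate has norm at least $2N^{-11}$. If no slab is flagged, **accept**.
> 3. **Window.** Fix a flagged slab, and put $\nu=\nu_j$ and $\theta=j/K$. Find $c\in[-2,2]$ with $\nu(s>c)\in[0.49,0.51]$, and put $r=s-c$. For each power of two $\tau\in[2^{-3N},2^N]$, estimate $\mathbb E_\nu\omega_\tau(r)$ to within $\rho$, and estimate
> $$J_\tau=\mathbb E_\nu\Big[\big(y-\theta-\tfrac\lambda2\mathrm{sgn}\,r\big)\,\omega_\tau(r)\frac r{2\tau}\Big]$$
> to within $\Delta$. Choose $\tau$ whose first estimate is at least $1-2\rho$ and whose second is at most $-2\Delta$.
> 4. **Cut.** Run WHITEN$(\nu^{\omega_\tau(r)},\Delta/4)$. Estimate $\mathrm{Cov}_\pi(y-\lambda\,\mathrm{sgn}\,r,\,z)$ to within $\Delta^2/(8N^5)$ by $\widehat G$. Return $g=A^{-1}\widehat G$.

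The full method runs the ellipsoid algorithm with these cuts and then removes features one at a time. For $T\subseteq[d]$, let $\mathbb R^T$ be the vectors supported in $T$, and let $g_T$ be the projection of $g$ onto $\mathbb R^T$.

> **Algorithm 3: ZO-CUT**
>
> **SOLVE$(T)$.** Starting from the unit ball of $\mathbb R^T$, take at most $N^4$ central-cut ellipsoid steps. At a center $w$:
> - If $\|w\|>1$, put $g=-w$. Otherwise call SEPARATE$(w)$, and return $w$ if it accepts.
> - If $g_T=0$, fail. Otherwise keep the half $\{v:\langle v-w,g\rangle\ge0\}$.
>
> Fail if the steps run out.
>
> **Main loop.** Set $T=[d]$ and $\hat w=\mathrm{SOLVE}(T)$. For $j=1,\dots,d$, run SOLVE$(T\setminus\{j\})$. If it succeeds, remove $j$ from $T$ and replace $\hat w$ by the returned vector. Output $\hat w$.

## 4 CONVERGENCE ANALYSIS

We now state the guarantees. All proofs are in the supplementary materials.

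### 4.1 Basic assumptions

**Assumption 1 (Linear optimal ranking).** There are a unit vector $w^*$ and a nondecreasing $\Lambda$-Lipschitz function $u:\mathbb R\to[0,1]$ such that $\eta(x)=u(\langle w^*,x\rangle)$ almost surely.

The link $u$ is unknown, and $\Lambda$ may be exponentially large. The assumption covers logistic and probit models, strictly separated classes, and strictly separated classes with random label flips.

The second assumption is used only for sparsity.

**Assumption 2 (Indispensable features).** If $\mathrm{AUC}(w)\ge\mathrm{AUC}^*-\varepsilon$, then $\mathrm{supp}(w)\supseteq\mathrm{supp}(w^*)$.

### 4.2 Main Theorem

**Theorem 1.** *(Proof in Appendix D.4) There are absolute constants $C$ and $N_0$ with the following property. Let Assumption 1 hold, and let $N\ge\max\{d,1/\varepsilon,\log_2\Lambda,N_0\}$. Given an ROC oracle of tolerance $N^{-C}$, ZO-CUT uses at most $N^C$ oracle calls and operations. With probability at least $1-2^{-N}$:*

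*(a) $\mathrm{AUC}(\hat w)\ge\mathrm{AUC}^*-\varepsilon$;*

*(b) if Assumption 2 also holds, then $\mathrm{supp}(\hat w)=\mathrm{supp}(w^*)$.*

The core of the proof is the following guarantee for Algorithm 2.

**Proposition 4.** *(Proof in Appendices D.1–D.3) In the setting of Theorem 1, suppose that all estimates have their stated accuracy. If SEPARATE$(w)$ accepts, then $\mathrm{AUC}(w)\ge\mathrm{AUC}^*-12/N^2$. Otherwise it returns $g$ with*
$$\|g\|\le3\qquad\text{and}\qquad\langle w^*-w,g\rangle\ge\kappa.$$

**Corollary 1 (Feedback).** *(Proof in Appendix D.5) The conclusions of Theorem 1 hold, with polynomial cost and failure probability $O(2^{-N})$, in each of these models.*

*(i) The learner names a class and a linear classifier, and sees the classifier's decision on one fresh example of that class.*

*(ii) A hidden i.i.d. dataset contains at least $\mathrm{poly}(N)$ examples of each class. The learner sees the empirical true and false positive rates of chosen linear classifiers, rounded to $O(\log N)$ digits.*

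Since the cost is logarithmic in $\Lambda$, the Lipschitz condition can usually be dropped.

**Corollary 2 (Arbitrary links).** *(Proof in Appendix D.5) Theorem 1 and Corollary 1 hold for an arbitrary nondecreasing link $u$ in each of these cases.*

*(i) All feature coordinates are multiples of $2^{-B}$. Replace $\log_2\Lambda$ by $O(d(B+\log 2d))$.*

*(ii) The score $\langle w^*,x\rangle$ has a density bounded by $\Gamma$. Replace $\log_2\Lambda$ by $2\log_2\Gamma$.*

**Remark 1 (Hard thresholding).** Suppose that $\mathrm{AUC}^*-\mathrm{AUC}(w)\ge\gamma\|w-w^*\|^2$ for all unit $w$, and that $\varepsilon<\gamma$. Taking $w=-w^*$ shows that $\mathrm{AUC}^*\ge\frac12+2\gamma$, so $\hat w\ne0$. By part (a), $\hat w/\|\hat w\|$ is within $\sqrt{\varepsilon/\gamma}$ of $w^*$. Keeping its $\|w^*\|_0$ largest entries at most doubles this distance. Assumption 2 holds once $\varepsilon<\gamma\min_{j:w_j^*\ne0}(w_j^*)^2$.

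**Remark 2 (A condition is needed for sparsity).** Under Assumption 1 alone, finding a sparse near-optimal scorer is NP-hard, by the usual reduction from set cover. Put the negative class at the origin. Let the positive class be uniform on the incidence vectors of $n$ elements in $d$ sets, divided by $\sqrt d$. A cover of size $k$ gives a $k$-sparse scorer with AUC one and $\Lambda\le d$. Conversely, the support of any scorer with AUC above $1-1/(2n)$ is a cover.

## 5 LOWER BOUNDS

There are two natural baselines: zeroth-order optimization of the AUC value, and minimization of the squared surrogate. Neither can achieve the guarantee of Theorem 1.

### 5.1 Feedback on the AUC

An *AUC oracle* of tolerance $\xi$ takes any measurable scorer $h$ and returns $\mathrm{AUC}(h)$ to within $\xi$.

**Theorem 2.** *(Proof in Appendix E.1) Let $d\ge k$, where $k$ exceeds an absolute constant. Consider a randomized algorithm that makes at most $2^{k/21}$ calls to an AUC oracle of tolerance $2^{-k/21}$ and then outputs a scorer. There are a pair $(P,Q)$ and a valid oracle such that:*

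- *Assumption 1 holds with $\|w^*\|_0\le k$ and $\Lambda=2^k$, and $\mathrm{AUC}^*=1$;*
- *with probability at least $1-2^{1-k/21}$, the output has AUC at most $\frac12+2^{-k/21}$.*

For a set $S$, we have $\mathrm{AUC}(\mathbb 1_S)=\frac12+\frac12(P(S)-Q(S))$. So on these instances the *difference* of the two rates is of no use, even for arbitrary sets. By Theorem 1, the two rates taken *separately* suffice, even for halfspaces alone.

### 5.2 The Squared Surrogate

For linear scorers, the objective of Wang, Liu and Gu (2026) is $F(w)=\mathbb E(1-\langle w,x^+-x^-\rangle)^2$. The following example is in the spirit of Long and Servedio (2010).

**Proposition 5.** *(Proof in Appendix E.2) For every $\varepsilon\in(0,1)$ there is an instance in $\mathbb R^2$ that satisfies Assumption 1 with $\|w^*\|_0=1$, $\Lambda=O(1/\varepsilon)$ and $\mathrm{AUC}^*=1$, and has the following property. For both $k=1$ and $k=2$, the minimizer of $F$ subject to $\|w\|_0\le k$ has AUC at most $\varepsilon$.*

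## 6 CONCLUSION

When the optimal ranking is linear, the true AUC can be maximized in polynomial time from one classifier decision per example, for every bounded feature distribution. Indispensable features are recovered exactly. The AUC value itself is exponentially less informative as feedback. Our result concerns scorers that are linear in the hidden features, and its probing classifiers are dense even when its output is sparse. It remains open whether sparse probes suffice, and what the optimal polynomial is.

# Supplementary Materials

## A Notations and Auxiliary Lemmas

We write $t=\langle w^*,x\rangle$ and $\mathrm{clip}(v)=\max\{-1,\min\{1,v\}\}$. Numerical inequalities in $N$ are asserted for $N\ge N_0$. In particular, $2^{-N}$ is smaller than every fixed inverse power of $N$ that appears.

All of our weights depend only on $(x,U)$. Hence $\mathbb E[y\mid x,U]=\eta=u(t)$ under every reweighted law.

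**Lemma A.1.** *Let $X$ and $Y$ be bounded random variables.*

*(i) If both are nondecreasing functions of one real random variable, then $\mathrm{Cov}(X,Y)\ge D(X)D(Y)$.*

*(ii) $|\mathrm{Cov}(X,Y)|\le2\|X\|_\infty D(Y)$.*

*(iii) $D(\eta)\le\Lambda D(t)$.*

*(iv) Let $\pi=\nu^f$ with $\mathbb E_\nu f\ge1-\delta$. Then $|\mathbb E_\pi X-\mathbb E_\nu X|\le2\delta\|X\|_\infty$ and $D_\pi(\eta)\ge D_\nu(\eta)-\delta$.*

*Proof.* (i) Hoeffding's identity states that
$$\mathrm{Cov}(X,Y)=\iint\mathrm{Cov}(\mathbb 1_{X>a},\mathbb 1_{Y>b})\,da\,db.$$
The two events are nested. If their probabilities are $p_a$ and $q_b$, their covariance is
$$\min(p_a,q_b)\,(1-\max(p_a,q_b))\ge\min(p_a,1-p_a)\min(q_b,1-q_b).$$
Finally, $\int\min(p_a,1-p_a)\,da$ is the mean distance of $X$ from a median, which equals $D(X)$.

(ii) Use $\mathrm{Cov}(X,Y)=\mathbb E[(X-\mathbb EX)(Y-c)]$, which holds for every $c$.

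(iii) Use $|u(t)-u(c)|\le\Lambda|t-c|$.

(iv) We have $\nu=Z\pi+(1-Z)\nu'$ for $Z=\mathbb E_\nu f$ and some law $\nu'$. This gives the first claim. It also gives $\mathbb E_\nu|\eta-c|\le\mathbb E_\pi|\eta-c|+\delta$ for $c\in[0,1]$, and hence the second. □

## B Proof of Proposition 1

Relative to the law of $x$, the densities of $P$ and $Q$ are $2\eta$ and $2(1-\eta)$. Thus
$$\mathrm{AUC}(h)=\tfrac12+2\,\mathbb E[\eta(1-\eta')\,\mathrm{sgn}(h(x)-h(x'))].$$
Averaging this with the same formula for $x$ and $x'$ exchanged gives (1). In particular, $\mathrm{AUC}^*=\frac12+\mathbb E|\eta-\eta'|$.

Let $e=\mathbb E|\eta-m(s)|$ and $\bar m=\mathbb E[m(s)\mid x]$. Then $\bar m$ is a nondecreasing function of $\langle w,x\rangle$, and $\mathbb E|\eta-\bar m|\le e$ by Jensen's inequality. Therefore
$$\mathrm{AUC}(w)-\tfrac12\ge\mathbb E|\bar m-\bar m'|-2e\ge\mathbb E|\eta-\eta'|-4e.\qquad\square$$

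## C Proofs of Propositions 2 and 3

### C.1 Gaussian weights

Fix $x$, and put $\ell=\|L(x)\|$ and $v=\ell^2/R^2$. Since $\langle g,L(x)\rangle\sim\mathcal N(0,\ell^2)$, a Gaussian integral gives
$$\mathbb E_g\,\sigma(\langle g,L(x)\rangle)=f(v),\qquad f(v)=(1+v)^{-1/2}\exp\Big(-\frac{\ell^2}{2(1+v)}\Big).$$
We regard $\ell$ as fixed in the definition of $f$, so $f(0)=\psi(x)$.

On $[0,1]$ we have $|f'|\le\frac12(1+\ell^2)e^{-\ell^2/4}$. So for $v\le1$,
$$|f(v)-f(0)|\le\frac{\ell^2(1+\ell^2)e^{-\ell^2/4}}{2R^2}\le\frac6{R^2}.$$
For $v\ge1$ we have $\ell^2/(1+v)\ge R^2/2$. Then both $f(v)$ and $f(0)$ lie in $[0,e^{-R^2/4}]$, and the same bound holds.

Next, $\sigma(a)=\int\sigma'(b)\mathbb 1_{a>b}\,db$. With exact oracle answers, each term of (3) therefore has mean within $6/R^2$ of $\mathbb E_P\psi$. The coefficients satisfy
$$\frac{|\sigma'(b)|}{p(b)}\le2\sqrt\pi R\Big(1+\frac{|b|}{R^2}\Big)e^{-b^2/(4R^2)}\le7R.$$
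So the oracle errors contribute at most $7R\xi$. Hoeffding's inequality, applied to the exact terms, gives the last term of the bound. □

### C.2 Localized moments

We make three reductions. Each replaces one estimate by polynomially many estimates of polynomially higher accuracy.

*From $\phi$ to steps.* We have $|\psi M|\le1$. Rounding $\phi$ to multiples of $\zeta/4$ therefore changes the expectation by at most $\zeta/4$. Almost surely, the rounded function of $s$ is a combination of $O(1/\zeta)$ indicators $\mathbb 1_{s>b}$, with $b\in[-2,2]$ and bounded coefficients.

*Removing the monomial.* Let $G(z)=e^{-\|z\|^2/2}$. Then
$$z_jG=-\partial_jG,\qquad z_jz_lG=\partial_j\partial_lG+\mathbb 1_{j=l}\,G.$$
All partial derivatives of $G$ of order at most three are bounded by an absolute constant. Finite differences of step $h$ thus approximate these functions uniformly to within $O(h)$. They use $O(1)$ translates of $G$, with coefficients $O(h^{-2})$. Each translate, evaluated at $L(x)$, is a Gaussian weight.

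*From steps to Gaussians.* It remains to estimate $\mathbb E[y^i\psi\,\mathbb 1_{s>b}]$. For $v\in\mathbb R$ put
$$k(v)=e^{-(v-1)^2/2}-e^{-(v+1)^2/2}.$$
This function is odd and has Gaussian tails, and $0<k(v)\le2v$ for $v>0$. So $c_0=\int_0^\infty k(v)\,dv/v$ is finite and positive. For small $h>0$ define
$$S(r)=\frac1{c_0}\int_h^{1/(h^2\kappa)}k(ar)\,\frac{da}a=\frac{\mathrm{sgn}\,r}{c_0}\int_{h|r|}^{|r|/(h^2\kappa)}k(v)\,\frac{dv}v.$$
Then $|S|\le1$ everywhere, and $|S(r)-\mathrm{sgn}\,r|=O(h)$ when $h\kappa\le|r|\le4$. Because of the dither, $\Pr[|s-b|<h\kappa]\le2h$. Replacing $\mathbb 1_{s>b}$ by $\frac12(1+S(s-b))$ therefore changes the expectation by $O(h)$.

The measure $da/a$ has total mass $O(N+\log(1/h))$ on the range of integration. So we can evaluate the integral over $a$, and the expectation over $U$, from polynomially many random pairs $(a,U)$. For each fixed pair, $\psi(x)\,k(a(s-b))$ is a difference of two Gaussian weights in $x$.

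Finally, any Gaussian weight $\psi'$ satisfies $\mathbb E[y\psi']=\frac12\mathbb E_P\psi'$ and $\mathbb E\psi'=\frac12(\mathbb E_P\psi'+\mathbb E_Q\psi')$. Proposition 2 estimates these. Hoeffding's inequality and a union bound give failure probability $4^{-N}$ at polynomial cost. □

## D Proofs of Section 4

In Appendices D.1–D.3 we assume that all estimates have their stated accuracy.

### D.1 Whitening

**Lemma D.1.** *Let $N^{-28}\le\delta\le1/4$. Then WHITEN$(\nu,\delta)$ makes fewer than $5N^2$ updates, and $\mathbb E_\nu\psi\ge1-\delta$ throughout. Its output satisfies*
$$\frac{d\pi}{d\nu}\le\tfrac43e^{-\|z\|^2/2},\qquad\mathbb E_\pi\|z\|^2\le1,\tag{4}$$
*and, for every $v$ with $\|v\|\le1$,*
$$\frac\delta{N^5}\,\|A^{-\top}v\|\le D_\pi(\langle v,x\rangle)+\kappa.\tag{5}$$

*Proof.* At an update we have
$$\mathrm{Var}_\pi\langle a,z\rangle+\kappa^2\|A^\top a\|^2\le3\alpha.$$
The matrix $A^\top A$ becomes $A^\top(I+aa^\top)A$. Its determinant doubles, and its norm grows by at most $3\alpha/\kappa^2\le\delta/\kappa^2$. It starts at $\delta I$, so after $n$ updates
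$$2^n\le(1+n16^N)^d.$$
Since $d\le N$, this fails at $n=5N^2$.

Initially $\mathbb E_\nu\psi\ge1-\delta/2$. An update lowers it by at most
$$\tfrac12\mathbb E_\pi\langle a,z-\hat z\rangle^2\le\tfrac12(3\alpha+\alpha^2)\le2\alpha.$$
The total loss is at most $\delta/2+10N^2\alpha\le\delta$. This gives the first part of (4). The second part follows from $\|z\|^2e^{-\|z\|^2/2}\le2/e$.

For (5), let $\ell=\|A^{-\top}v\|>0$ and $X=\langle A^{-\top}v,z\rangle/\ell$. Then $\langle v,x\rangle$ equals $\ell X$ plus a constant. The stopping rule gives
$$\mathrm{Var}_\pi X+\kappa^2/\ell^2\ge\alpha.$$
If $\kappa^2/\ell^2\ge\alpha/2$, then $\delta\ell/N^5=\alpha\ell/N^2\le\kappa$, and we are done.

Otherwise $\mathrm{Var}_\pi X\ge\alpha/2$. By (4), a median $m$ of $X$ has $|m|\le2$. Splitting at $\|z\|=N$ and using (4) again,
$$\frac\alpha2\le\mathbb E_\pi(X-m)^2\le(N+2)D_\pi(X)+\tfrac43(N+2)^2e^{-N^2/2}.$$
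The last term is at most $\alpha/4$. Hence $D_\pi(X)\ge\alpha/N^2=\delta/N^5$, which gives (5). □

### D.2 Slabs and the acceptance test

**Lemma D.2.** *The thresholds $b_j$ and the point $c$ in Algorithm 2 can be found with $\mathrm{poly}(N)$ estimates. For every heavy slab and every nondecreasing $\phi:\mathbb R\to[-1,1]$,*
$$\mathbb E_{\nu_j}[(y-j/K)\,\phi(s)]\le2/K.\tag{6}$$
*In particular, $|\mathbb E_{\nu_j}y-j/K|\le2/K$.*

*Proof.* Put $\zeta=K^{-4}/10$. The function $b\mapsto\Pr[s>b]$ is $1/\kappa$-Lipschitz. Given a level in $[0,1]$, bisection with $\zeta$-accurate estimates finds, in $O(N)$ steps, a point where this function is within $2\zeta$ of the level. The point $c$ is found in the same way under $\nu_j$, where the density of $s$ is at most $K^2/\kappa$.

Do this for all levels that are multiples of $\zeta$. Then every $b$ has a grid point $b'$ with $|H_j(b)-H_j(b')|\le3\zeta$. For $0<j<K$, choose the grid point with the largest $\zeta$-accurate estimate of $H_j$. It is within $5\zeta$ of optimal.

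Now sort these $K-1$ points. By the rearrangement inequality, sorting does not decrease
$$\sum_jH_j(b_j)=\sum_j\mathbb E[y\mathbb 1_{s>b_j}]-\sum_j\frac jK\Pr[s>b_j].$$
So each sorted point is within $5K\zeta=K^{-3}/2$ of optimal. The endpoints $b_0=-2$ and $b_K=2$ are exactly optimal.

A heavy slab has probability at least $K^{-2}$. For $b\in[b_j,b_{j+1}]$, compare $H_{j+1}(b)$ with $H_{j+1}(b_{j+1})$, and $H_j(b)$ with $H_j(b_j)$. This gives
$$\mathbb E_{\nu_j}[(y-j/K)\mathbb 1_{s>b}]\le\frac3{2K},\qquad\mathbb E_{\nu_j}[(y-j/K)\mathbb 1_{s\le b}]\ge-\frac1{2K}.$$
We have $\phi=\int_0^1(\mathbb 1_{\phi>a}-\mathbb 1_{\phi<-a})\,da$, where the two sets are an upper and a lower half-line. Since $s$ has no atoms, (6) follows. The last claim is the case $\phi=\pm1$. □

**Lemma D.3.** *A heavy slab with $D_{\nu_j}(\eta)\ge N^{-2}$ is flagged. A flagged slab has $D_{\nu_j}(\eta)\ge5\lambda$.*

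*Proof.* Let $G=\mathrm{Cov}_\pi(y,z)=\mathrm{Cov}_\pi(\eta,z)$.

Suppose that $D_{\nu_j}(\eta)\ge N^{-2}$. Lemma A.1(iv) gives $D_\pi(\eta)\ge N^{-2}/2$, and then (iii) gives $D_\pi(t)\ge\kappa$. By (5), $\|A^{-\top}w^*\|\le2N^8D_\pi(t)$. By Lemma A.1(i),
$$\|G\|\ge\frac{\mathrm{Cov}_\pi(\eta,t)}{\|A^{-\top}w^*\|}\ge\frac{D_\pi(\eta)}{2N^8}\ge3N^{-11}.$$
So the slab is flagged.

Conversely, let $m$ be a median of $\eta$ under $\nu_j$. By (4),
$$\|G\|=\big\|\mathbb E_\pi[(\eta-m)(z-\mathbb E_\pi z)]\big\|\le\tfrac43\,\mathbb E_{\nu_j}\big[|\eta-m|(\|z\|+1)e^{-\|z\|^2/2}\big]\le3D_{\nu_j}(\eta).$$
A flagged slab has $\|G\|\ge N^{-11}\ge15\lambda$, which proves the second claim. □

We can now prove the first half of Proposition 4. Suppose that SEPARATE accepts. Then every heavy slab satisfies
$$\mathbb E_{\nu_j}|\eta-j/K|\le2D_{\nu_j}(\eta)+2/K\le2N^{-2}+2/K.$$
Each other slab has probability at most $3K^{-2}$, so together they have probability at most $3/K$. Let $m(s)=j/K$ on slab $j$. This function is nondecreasing, and $\mathbb E|\eta-m(s)|\le3N^{-2}$. By (2), $\mathrm{AUC}(w)\ge\mathrm{AUC}^*-12/N^2$.

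### D.3 The cut

Now suppose that some slab is flagged. We use the notation of Steps 3 and 4.

**A suitable window exists.** Let $\tau_0$ be the smallest power of two with $\nu(|r|>\tau_0)\le\rho$. Under $\nu$, we have $|r|\le4$, and $r$ has density at most $K^2/\kappa$. Hence
$$2^{-3N}\le\kappa/(4K^2)\le\tau_0\le4.$$
By minimality, $\nu(|r|>\tau_0/2)>\rho$, so $\mathbb E_\nu|\mathrm{clip}(r/\tau_0)|\ge\rho/2$.

The window satisfies the identity
$$\omega_\tau(r)\frac r{2\tau}=\mathrm{clip}\Big(\frac r\tau\Big)-\mathrm{clip}\Big(\frac r{2\tau}\Big).$$
So the sum of $J_\tau$ over the powers of two from $\tau_0$ to $2^N$ telescopes. Applying (6) to $\mathrm{clip}(r/\tau_0)$, we obtain
$$\sum_\tau J_\tau\le\frac2K-\frac{\lambda\rho}4+2^{2-N}\le-\frac{N^{-25}}8.$$
There are at most $4N+1$ terms, so one of them has $J_\tau\le-3\Delta$. Since $\tau\ge\tau_0$, it also has $\mathbb E_\nu\omega_\tau\ge1-\rho$. Thus Step 3 finds a window. Whichever window it chooses satisfies
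$$J_\tau\le-\Delta,\qquad\mathbb E_\nu\omega_\tau\ge1-3\rho.\tag{7}$$

**The estimate has small relative error.** The law in Step 4 is $\pi=\nu^{\psi\omega_\tau}$. By Lemma D.1 and (7),
$$\mathbb E_\nu[(1-\psi)\omega_\tau]\le\Delta/4,\qquad Z:=\mathbb E_\nu[\psi\omega_\tau]\ge1-4\rho.\tag{8}$$
Put $e=y-\theta-\lambda\,\mathrm{sgn}\,r$, so that $|e|\le2$. We have $\mathrm{Cov}_\pi(e,x)=A^{-1}\mathrm{Cov}_\pi(e,z)$. By (5) with $\delta=\Delta/4$, every $v$ with $\|v\|\le1$ satisfies
$$\big|\langle v,g\rangle-\mathrm{Cov}_\pi(e,\langle v,x\rangle)\big|\le\frac{\Delta^2}{8N^5}\|A^{-\top}v\|\le\frac\Delta2\big(D_\pi(\langle v,x\rangle)+\kappa\big).\tag{9}$$
The covariance is at most $2$ in absolute value, and the right side is at most $1$. Hence $\|g\|\le3$.

**The value at $w$.** By Lemma D.2, Lemma A.1(iv), (8) and the choice of $c$,
$$|\mathbb E_\pi e|\le\frac2K+8\rho+\lambda(0.02+8\rho)\le\frac\lambda2.$$
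On the support of $\omega_\tau$ we have $|r|\le2\tau$. Using (7) and (8),
$$\begin{aligned}\mathrm{Cov}_\pi(e,r)&\le\mathbb E_\pi\big[er+\tfrac\lambda2|r|\big]=\frac{2\tau}Z\,\mathbb E_\nu\Big[\psi\,\big(y-\theta-\tfrac\lambda2\mathrm{sgn}\,r\big)\,\omega_\tau\frac r{2\tau}\Big]\\&\le\frac{2\tau}Z\Big(J_\tau+\frac\Delta2\Big)\le-\tau\Delta.\end{aligned}$$
Now $\langle w,x\rangle=r+c-U$. So $D_\pi(\langle w,x\rangle)\le2\tau+\kappa$. Also $|\mathrm{Cov}_\pi(e,U)|\le2\kappa$ by Lemma A.1(ii). Substituting into (9),
$$\langle w,g\rangle\le-\tau\Delta+2\kappa+\Delta(\tau+\kappa)\le3\kappa.\tag{10}$$

**The value at $w^*$.** Lemma D.3, Lemma A.1(iv) and (8) give $D_\pi(\eta)\ge5\lambda-4\rho\ge4\lambda$. Hence $D_\pi(t)\ge4\lambda2^{-N}\ge\kappa$. By Lemma A.1(i) and (ii),
$$\mathrm{Cov}_\pi(e,t)=\mathrm{Cov}_\pi(\eta,t)-\lambda\,\mathrm{Cov}_\pi(\mathrm{sgn}\,r,t)\ge2\lambda D_\pi(t).$$
Substituting into (9),
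$$\langle w^*,g\rangle\ge(2\lambda-\Delta)D_\pi(t)\ge4\lambda^22^{-N}\ge4\kappa.\tag{11}$$
Inequalities (10) and (11) give $\langle w^*-w,g\rangle\ge\kappa$. This completes the proof of Proposition 4. □

### D.4 Proof of Theorem 1

**Cost.** Every quantity estimated by the algorithm is computed from expectations of the form in Proposition 3, by sums, products and ratios. As long as earlier estimates are accurate, every denominator is at least $K^{-2}/2$, and every requested accuracy is a fixed inverse polynomial in $N$. By Lemmas D.1 and D.2 there are $\mathrm{poly}(N)$ estimates in all. With probability at least $1-2^{-N}$, all of them are accurate. We halt the algorithm if it exceeds the resulting budget, so the cost bound holds on every run.

**Correctness.** On the event that all estimates are accurate, we claim two facts.

1. Every vector returned by SOLVE has AUC at least $\mathrm{AUC}^*-\varepsilon$.
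2. SOLVE$(T)$ succeeds whenever $T\supseteq\mathrm{supp}(w^*)$.

Fact 1 follows from Proposition 4, since $12/N^2\le\varepsilon$.

For Fact 2, let $n=|T|$ and
$$\mathcal B=\{v\in\mathbb R^T:\|v\|\le1,\ \|v-w^*\|\le\kappa/4\}.$$
This set contains a ball of radius $\kappa/8$. A cut $g=-w$ with $\|w\|>1$ keeps $\mathcal B$. A cut from SEPARATE has $\langle v-w,g\rangle\ge\kappa/4$ for all $v\in\mathcal B$, by Proposition 4. So it also keeps $\mathcal B$, and $g_T\ne0$.

A central-cut step encloses the retained half in an ellipsoid whose volume is at most $e^{-1/(2n+2)}$ times the previous volume (Grötschel et al., 1988). For $n=1$ this is bisection. So there are at most $n(2n+2)\log(8/\kappa)<N^4-1$ cuts before an acceptance.

Part (a) follows from the two facts. For part (b), Fact 1 and Assumption 2 show that no index of $\mathrm{supp}(w^*)$ is ever removed. Fact 2 then shows that every other index is removed. So $\mathrm{supp}(\hat w)\subseteq\mathrm{supp}(w^*)$, and Assumption 2 gives equality. □

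### D.5 Proofs of Corollaries 1 and 2

**Corollary 1.** In model (i), average $O(N/\xi^2)$ decisions for each oracle answer. Hoeffding's inequality and a union bound show that all answers are within $\xi$ with probability at least $1-2^{-N}$.

In model (ii), halfspaces have VC dimension $d+1$. So $\mathrm{poly}(N,1/\xi)$ examples per class make all empirical rates accurate to within $\xi/2$ simultaneously, with probability at least $1-2^{-N}$. Rounding adds at most $\xi/2$. □

**Corollary 2.** It suffices to verify Facts 1 and 2 of Appendix D.4.

(i) The support of $x$ is finite. If $\eta$ is constant, Assumption 1 already holds. Otherwise consider the system
$$\langle v,2^B(x-x')\rangle\ge1\quad\text{whenever }\eta(x)>\eta(x'),\qquad\mathrm{supp}(v)\subseteq\mathrm{supp}(w^*).$$
A multiple of $w^*$ solves it. Its coefficients are integers of size at most $2^{B+1}$. By Cramer's rule, it has a solution $v$ with entries of size at most $d!\,2^{(B+1)d}$.

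Under the score $\langle v/\|v\|,x\rangle$, points with different values of $\eta$ are correctly ordered and at least $2^{-B}/\|v\|$ apart. Linear interpolation gives Assumption 1 for $v/\|v\|$, with $\Lambda=2^B\|v\|$. Both facts follow.

(ii) Let $h=2^{1-N}$, $\tilde u(a)=\frac1h\int_0^hu(a+b)\,db$ and $\tilde\eta=\tilde u(t)$. The function $\tilde u$ is nondecreasing and $1/h$-Lipschitz. Also $\int|\tilde u-u|\le h/2$, so $\mathbb E|\tilde\eta-\eta|\le\Gamma2^{-N}\le2^{-N/2}$.

Let $\widetilde P$ and $\widetilde Q$ be the law of $x$ reweighted by $\tilde\eta$ and $1-\tilde\eta$. They are within $O(2^{-N/2})$ of $P$ and $Q$ in total variation. Their balanced posterior is a nondecreasing $2$-Lipschitz function of $\tilde\eta$. So they satisfy Assumption 1 with the same $w^*$ and $\Lambda=2^N$.

An oracle of tolerance $\xi/2$ for $(P,Q)$ is therefore an oracle of tolerance $\xi$ for $(\widetilde P,\widetilde Q)$, which gives Fact 2. The AUC of any scorer differs by $O(2^{-N/2})$ between the two pairs. Since $12/N^2+O(2^{-N/2})\le\varepsilon$, Fact 1 holds as well. □

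## E Proofs of Section 5

### E.1 Proof of Theorem 2

We set the last $d-k$ features to zero and work in $\mathbb R^k$. Let $\mathbb E_x$ denote the uniform average over $\mathcal X=\{\pm k^{-1/2}\}^k$. Put $\mu=2^{-k/3}$, draw $v\sim\mathcal N(0,I_k)$, and define
$$\chi_v(x)=\mathrm{sgn}\langle v,x\rangle\cdot\mathbb 1_{\mu\le|\langle v,x\rangle|\le2\mu},\qquad Z_v=\mathbb E_x|\chi_v(x)|.$$
When $Z_v>0$, let $P_v$ be uniform on $\{\chi_v=1\}$ and $Q_v$ uniform on $\{\chi_v=-1\}$. These sets have equal size. For each $x$, we have $\mathbb E_v|\chi_v(x)|\in[\mu/2,\mu]$.

**Pairs of points.** If $x'\ne\pm x$, then $\varrho=\langle x,x'\rangle$ satisfies $1-\varrho^2\ge2/k$. The pair $(\langle v,x\rangle,\langle v,x'\rangle)$ has density
$$n(a,b)=\frac1{2\pi\sqrt{1-\varrho^2}}\exp\Big(-\frac{a^2-2\varrho ab+b^2}{2(1-\varrho^2)}\Big).$$
Bounding the exponential by one gives $\mathbb E_v|\chi_v(x)\chi_v(x')|\le\sqrt k\,\mu^2$. Since $e^{-a}$ is $1$-Lipschitz on $[0,\infty)$, we also have
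$$|\mathbb E_v\chi_v(x)\chi_v(x')|\le2\iint_{[\mu,2\mu]^2}|n(a,b)-n(a,-b)|\,da\,db\le\frac{8\mu^4}{\pi(1-\varrho^2)^{3/2}}\le k^{3/2}\mu^4.$$
The event $x'=\pm x$ has probability $2^{1-k}=2\mu^3$. It follows that $\mathbb E_vZ_v^2\le2\sqrt k\,\mu^2$, and that every fixed $f:\mathcal X\to[-1,1]$ satisfies
$$\mathbb E_v\big(\mathbb E_x[f\chi_v]\big)^2\le(2+k^{3/2})\mu^4\le k^2\mu^4.\tag{12}$$

**The hard distribution.** By the Paley–Zygmund inequality, $\Pr[Z_v\ge\mu/4]\ge1/(32\sqrt k)$. By Markov's inequality, $\Pr[\|v\|>k]\le1/k$. So for large $k$, the event
$$\mathcal E=\{Z_v\ge\mu/4,\ \|v\|\le k\}$$
has probability at least $1/k$. We draw $v$ conditioned on $\mathcal E$. The unit vector $v/\|v\|$ separates the two classes by a gap of at least $2\mu/k\ge2^{-k}$. Thus Assumption 1 holds with $\Lambda=2^k$, and $\mathrm{AUC}^*=1$.

**A fixed scorer.** The balanced mixture has density $|\chi_v|/Z_v$ relative to the uniform law, and $2\eta-1=\chi_v$ on its support. For a fixed scorer $h$, put $f_{x'}(x)=\mathrm{sgn}(h(x)-h(x'))$. By (1) and antisymmetry,
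$$\mathrm{AUC}(h)-\tfrac12=Z_v^{-2}\,\mathbb E_{x'}\big[\,|\chi_v(x')|\;\mathbb E_x[f_{x'}\chi_v]\,\big].$$
For each $x'$, apply the Cauchy–Schwarz inequality over $v$, together with (12). For large $k$ this gives
$$\mathbb E\big[\,|\mathrm{AUC}(h)-\tfrac12|\ \big|\ \mathcal E\big]\le k\cdot\frac{16}{\mu^2}\cdot\sqrt\mu\cdot k\mu^2=16k^22^{-k/6}\le2^{-k/7}.$$
So $|\mathrm{AUC}(h)-\frac12|>2^{-k/21}$ with conditional probability at most $2^{-2k/21}$.

**Adaptive queries.** Let the oracle answer $\frac12$ whenever this is within tolerance, and answer exactly otherwise. Fix the algorithm's random seed, and consider the run in which every answer is $\frac12$. Its queries and its output are at most $2^{k/21}+1$ scorers, none of which depends on $v$. With probability at least $1-2^{1-k/21}$, all of them have AUC within $2^{-k/21}$ of $\frac12$. In that case this run is the actual run. Averaging over the seed and then choosing $v$ proves the theorem. □

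### E.2 Proof of Proposition 5

Put the negative class at the origin. Give the positive class mass $\varepsilon/2$ at each of $(\frac12,\frac12)$ and $(\frac14,\frac12)$, and mass $1-\varepsilon$ at $c\varepsilon(1,-1)$, where $c>0$ is a small absolute constant. The vector $w^*=(1,0)$ separates the classes, with $\Lambda=1/(c\varepsilon)$.

Up to an additive constant, $F/\varepsilon$ equals
$$F_0(w)=\tfrac12\big(1-\tfrac{w_1}2-\tfrac{w_2}2\big)^2+\tfrac12\big(1-\tfrac{w_1}4-\tfrac{w_2}2\big)^2$$
plus a quadratic whose coefficients are $O(c)$, uniformly in $\varepsilon$. The function $F_0$ is strictly convex. Its unique minimizer is $(0,2)$, which is feasible for both $k=1$ and $k=2$. So for small $c$, the constrained minimizer of $F$ is close to $(0,2)$ in both cases, and in particular has $w_1<w_2$. It ranks the positive point of mass $1-\varepsilon$ below the negative class, so its AUC is at most $\varepsilon$. □
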